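# Deadlines, link failures and universal priors for relaxed Schrödinger bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a prior chosen from the network alone can make Schrödinger bridges both punctual and robust to link failures for all marginals. The benchmark is the most robust plan that meets the deadline and knows the marginals. On every undirected network, a short list of priors matches this benchmark up to polylogarithmic factors, except for a prescribed small fraction of the mass. A single prior does so up to subpolynomial factors. We also prove that the tolerance cannot be removed, and that no single prior can replace the list.

## I. Introduction

After a storm, repair crews must travel from their depots to the damaged sites before the end of a shift, over roads of which some will turn out to be blocked. The crews are interchangeable, and a small part of the request may go unmet. The road map is known long in advance, but the positions of the crews and of the damage are not. One would like to prepare, from the map alone, a dispatching rule that is punctual and robust in every emergency.

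Chen, Georgiou, Pavon and Tannenbaum [1], following [2], [3], proposed a rule of this kind. One fixes a prior measure on paths of a given length. One then dispatches according to the law closest to it in relative entropy, with a penalty for missing the target distribution. They showed how to compute this *relaxed Schrödinger bridge*. Robustness is meant to come from the prior, but they give no bound on the mass lost when links fail.

In this paper, we construct priors for which such a bound holds for all marginals at once, relative to the best plan that meets a given deadline. We also prove limits that apply to every prior. Later work on bridges has established robustness to perturbations of the costs [4], or added congestion costs to the problem for given marginals [5], [6]. The closest results to ours concern oblivious routing. Räcke [7] showed that fixed routes can have nearly optimal congestion for all demands, and even one electrical network suffices [8]. Ghaffari, Haeupler and Zuzic [9] added a bound on the number of hops; see also [10].

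In oblivious routing, each packet comes with its destination. A bridge must also decide who goes where, and it does so through one fixed kernel. Without a deadline, the metric of Räcke's tree is a suitable cost for this assignment. With a deadline, we show that no kernel works exactly, although the routes of [9] are still available.

Our constructions use those routes. They also adapt the length increases and the exponential potential of Haeupler, Räcke and Ghaffari [11], common refinements of partitions as in [12], transport on random trees [13], and the counting of long alternating paths [14].

The paper is organized as follows. Section II formulates the problem and Section III states the results. Section IV collects some tools. Section V builds a hierarchy of metrics, from which Section VI obtains the priors. Section VII proves the lower bound, and Section VIII describes the resulting algorithm.

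## II. Relaxed bridges with a deadline

Consider a connected undirected graph on $n\ge2$ nodes, with link capacities $1\le c_e\le n^{O(1)}$. Implicit constants depend only on this exponent. Write
$$d(v)=\sum_{e\ni v}c_e,\qquad V=\sum_v d(v),$$
and let $\operatorname{dist}$ be the hop distance.

At each step, a path either crosses a link or waits. A *plan* is a probability distribution on paths. For a measure $P$ on paths, the *load* of $e$ is the integral of the number of crossings of $e$. The *congestion* of $P$ is the largest ratio of load to capacity.

If a set $F$ of links fails, the mass lost is
$$\operatorname{loss}(P,F)=P(\text{the path uses a link of }F).$$
Let $\kappa_h=\kappa_h(\nu_0,\nu_N)$ be the least congestion of an $h$-step plan from $\nu_0$ to $\nu_N$, with $\kappa_h=\infty$ if there is no such plan. It is also the least $\kappa$ for which some such plan satisfies $\operatorname{loss}(P,F)\le\kappa\,c(F)$ for every $F$. To see this, replace loops by waiting and let single links fail.

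A *prior* of horizon $N$ is any nonnegative measure $\mathfrak M$ on $N$-step paths. We do not require it to be Markovian. Let $\mathbb D$ denote relative entropy, and fix $\eta\in(0,\infty]$.

**Problem 1** ([1]). Among plans $P$ with initial marginal $\nu_0$, minimize
$$\mathbb D(P\|\mathfrak M)+\eta\,\mathbb D(p_N\|\nu_N),$$
where $p_N$ is the terminal marginal of $P$. For $\eta=\infty$, the penalty is replaced by the constraint $p_N=\nu_N$.

Let $K(x,y)$ be the prior mass of the paths from $x$ to $y$. By the chain rule for relative entropy, the solution is $\sum_{x,y}\pi^*(x,y)\,\mathfrak M(\cdot\mid x,y)$, where the endpoint law $\pi^*$ minimizes $\mathbb D(\pi\|K)+\eta\,\mathbb D(p_N\|\nu_N)$.

We also allow the mass to be split evenly among several priors.

**Definition 1.** A list of priors with a common horizon, together with $\eta$, is *$(h,\rho,\varepsilon)$-robust* if the following holds whenever $\kappa_h(\nu_0,\nu_N)<\infty$. For each prior, Problem 1 has a finite value and its solution satisfies $\|p_N-\nu_N\|_1\le\varepsilon$. Moreover, the average $\bar P$ of the solutions satisfies
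$$\operatorname{loss}(\bar P,F)\le\rho\,\kappa_h\,c(F)+\varepsilon\qquad\text{for every }F.\tag{1}$$

Taking expectations in (1) covers random failures with arbitrary correlations.

**Example 1.** Join $S$ to $T$ by one link and by $f$ disjoint paths of $k$ links, all of unit capacity. There are $f$ crews at $S$, and $f$ are wanted at $T$. Each inner node has one crew and wants one. If all crews advance one step along the long paths, no link carries more than one crew. If the inner crews stay where they are and the horizon is less than $k$, all $f$ other crews must take the direct link. Robustness thus depends on the assignment as well as on the routes.

## III. Main results

Fix a deadline $h\ge1$ and a tolerance $0<\varepsilon\le1$.

**Theorem 1.** *Every network has a list of $O(\varepsilon^{-1}\log^3n)$ priors that is $(h,\rho,\varepsilon)$-robust for every $\eta\ge\eta_0$, with*
$$\rho=O(\log^{10}n),\qquad N=O(h\,\varepsilon^{-1}\log^{12}n),\qquad\eta_0=O(\varepsilon^{-3}\log^4n).$$

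**Theorem 2.** *For every integer $L\ge1$, every network has a single prior that is $(h,\rho,\varepsilon)$-robust for every $\eta\ge\eta_0$, with*
$$\rho=O(L\,\varepsilon^{-2}V^{1/L}\log^7n),\qquad N\le h\,(2/\varepsilon)^{O(L)}\log^8n,\qquad\eta_0\le(2/\varepsilon)^{O(L)}\log n.$$
*In particular, for $\varepsilon\ge1/n$, one can make $\rho$, $N/h$ and $\eta_0$ all at most $\exp O\big(\sqrt{\log n\,\log(2/\varepsilon)}\big)$.*

Both proofs give more than (1). They show that $\bar P$ has congestion at most $\rho\kappa_h$ once a mass of at most $\varepsilon$ is removed.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all integers $\rho\ge2$ and $L\ge1$, there is a network with $\rho^L\le n\le\rho^{CL}$ nodes and capacities at most $n^C$ on which no prior of horizon $N<\rho^L$ is $(1,\rho,\rho^{-C})$-robust, for any $\eta$.*

This has two consequences.

First, take $\rho$ polylogarithmic in $n$ and $\varepsilon=\rho^{-C}$. A single prior then needs a horizon of at least $n^{1/C}$, even against one-step plans. So the list in Theorem 1 cannot be replaced by one prior.

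Second, each member of an $(h,\rho,\varepsilon)$-robust list of $m$ priors is $(h,m\rho,m\varepsilon)$-robust. The case $L=1$ therefore shows that $\varepsilon=0$ forces either $m\rho$ or $N$ to be polynomial in $n$.

## IV. Background: routes, partitions and kernels

A *demand* is a measure $\Delta$ on pairs of nodes. To *route* it is to give a measure on paths with endpoint law $\Delta$. We write $|\Delta|$ for its total mass, and similarly for measures on nodes. We use two known results.

**Theorem A** ([9, Theorem 3.1]). *For each integer $H\ge1$ there are distributions $Q_{xy}$, for $\operatorname{dist}(x,y)\le H$, on paths from $x$ to $y$ with $O(H\log^7n)$ links, with the following property. If $\Delta$ can be routed with congestion $\kappa$ on paths of at most $H$ links, then $\sum\Delta(x,y)Q_{xy}$ has congestion $O(\kappa\log^4n)$.*

The factor stated in [9] is $O(\log^2n\,\log^2(H\log n))$, and one may replace $H$ by $\min(H,n)$. We let $Q_{xx}$ wait at $x$.

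**Theorem B** ([15], [16]). *For every metric $D$ on $n$ points and every $r>0$, there is a random partition into sets of diameter at most $r$ that separates any $u,v$ with probability $O(\log n)\,D(u,v)/r$.*

All our priors have the form
$$\mathfrak M=\sum_{(x,y)\in\mathcal A}e^{-\beta\,\mathcal C(x,y)}\,Q_{xy},\tag{2}$$
with paths padded by waiting to length $N=O(H\log^7n)$. The set $\mathcal A$ of *allowed* pairs contains all pairs at distance at most $h$ and none at distance greater than $H$. The cost satisfies $0\le\mathcal C\le\mathcal C_{\max}$. Problem 1 then has a finite value whenever $\kappa_h<\infty$.

**Lemma 1.** *For the prior (2), let $\tilde\pi$ be a coupling of $\nu_0$ and $\nu_N$ supported on $\mathcal A$. Put $\tau=\|p_N-\nu_N\|_1$ for the solution. Then*
$$\langle\mathcal C,\pi^*\rangle\le\langle\mathcal C,\tilde\pi\rangle+\frac{2\ln n}{\beta},\qquad\tau^2\le\frac{2(\beta\,\mathcal C_{\max}+2\ln n)}{\eta}.$$

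*Proof.* We have $\mathbb D(\pi\|K)=\beta\langle\mathcal C,\pi\rangle+\sum\pi\ln\pi$, and the last sum lies in $[-2\ln n,0]$. Comparison with $\tilde\pi$ gives
$$\beta\langle\mathcal C,\pi^*\rangle+\eta\,\mathbb D(p_N\|\nu_N)\le\beta\langle\mathcal C,\tilde\pi\rangle+2\ln n.$$
Both claims follow, the second by Pinsker's inequality. ∎

**Lemma 2.** *For any prior, let $\pi^*$ be the endpoint law of a solution with finite value. Let $M,M'$ be perfect matchings between the same set of sources and the same set of sinks. Then*
$$\prod_M\pi^*\prod_{M'}K=\prod_{M'}\pi^*\prod_MK.$$

*Proof.* By symmetry, we may assume that the left side is positive. For small $t>0$, the law $\pi^*+t(\mathbf 1_{M'}-\mathbf 1_M)$ has the same marginals as $\pi^*$ and finite relative entropy. Since $u\ln u$ has slope $-\infty$ at zero, optimality forces $\pi^*>0$ on $M'$. Both signs of $t$ are then admissible, and the vanishing of the derivative at $t=0$ is the stated identity. ∎

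## V. A hierarchy of metrics

Fix an integer $L\ge1$ and reals $R,\Theta\ge1$. Put $R_i=R\Theta^i$ and $\sigma=20\ln(10n)$. Given nonnegative functions $\ell_1\ge\dots\ge\ell_L$ on the links, let $D_i$ be the shortest-path metric for the lengths $1+\ell_i$. Define node weights by
$$w_{i+1}(v)=\frac1{R_i}\sum_{e\ni v}c_e\,\ell_i(e)\quad(1\le i\le L),\qquad w_1=d+w_2.$$
Both $D_i$ and $w_i$ decrease with $i$. A demand is *$i$-admissible* if both its marginals are at most $w_i$ and it is supported on pairs with $D_i\le R_i$.

**Lemma 3.** *The functions $\ell_i$ can be chosen so that $\ell_L=0$ and, for each $i$, every $i$-admissible demand can be routed on paths of at most $\sigma R_i$ links with congestion at most*
$$\alpha=O(\Theta V^{1/L}\log^3n).$$

*Proof.* For a function $z\ge0$ on the links, write $|z|=\sum c_ez_e$. Set
$$q=\frac{V^{-1/L}}{4\Theta},\qquad\phi=\frac{q}{4\sigma\log_2n}.$$
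We maintain $\ell_i=\sum_{j=i}^L\sigma R_jz_j$, starting from $z_1=\dots=z_L=0$.

A *violation at level $i$* is a nonzero $i$-admissible demand $\Delta$ together with a function $z\ge0$ such that:

- $|z|\le\phi|\Delta|$;
- every path of at most $\sigma R_i$ links joining a pair in the support of $\Delta$ has $z$-length at least $1$.

While a violation exists, add its $z$ to $z_i$. All distances and weights can only increase. The pairs in the support of $\Delta$ pass from $D_i\le R_i$ to $D_i\ge\sigma R_i$. Also $|z|\ge1$, since each such pair is joined by a simple path of at most $R_i$ links and all capacities are at least $1$.

To bound the total increase, consider
$$B_i(x)=\sum_ue^{-D_i(x,u)/(10R_i)}\in[1,n],$$
which never increases. Let $(x,y)$ be in the support of a violation at level $i$, and let primes denote values after the update. For each $u$, one of its two terms in $B_i'(x)+B_i'(y)$ is at most $1/(10n)$. The other is at most $e^{1/10}$ times the smaller of its two old terms. Hence
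$$B_i'(x)+B_i'(y)\le1.21\min\{B_i(x),B_i(y)\},$$
so that $B_i'(x)B_i'(y)\le\frac12B_i(x)B_i(y)$.

Stop after any finite number of updates, and let $w_i$ denote the weights at that moment. They dominate the marginals of all earlier violations at level $i$. Each of these violations therefore decreased $\sum_xw_i(x)\log_2B_i(x)$ by at least $|\Delta|/2$. It follows that
$$|z_i|\le2\phi\,|w_i|\log_2n.$$
With $w_{L+2}=0$, we get
$$|w_{i+1}|=2\sigma|z_i|+\Theta|w_{i+2}|\le q|w_i|+\Theta|w_{i+2}|.$$
Since $4q\Theta\le1$, downward induction gives $|w_{i+1}|\le2q|w_i|$. Thus $|w_1|\le2V$, and all $|z_i|$ remain bounded. Every update adds at least $1$ to one of them, so the process terminates. Moreover,
$$2\sigma|z_L|=|w_{L+1}|\le2V(2q)^L\le1.$$
Hence no update occurred at level $L$, and $\ell_L=0$.

Now let $\Delta$ be $i$-admissible and let $z\ge0$. Write $d_z(x,y)$ for the least $z$-length of a path from $x$ to $y$ with at most $\sigma R_i$ links. On the support of $\Delta$ we have $d_z\le|z|$. The restriction of $\Delta$ to $\{d_z\ge t\}$ does not form a violation with $z/t$. Therefore
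$$\langle d_z,\Delta\rangle\le\int_0^{|z|}\min\Big\{2V,\frac{|z|}{\phi t}\Big\}\,dt\le\Big(1+\frac{\ln2V}{\phi}\Big)|z|.$$
By linear programming duality, the least congestion on these paths is $\sup_{z\ne0}\langle d_z,\Delta\rangle/|z|$. ∎

Fix such a hierarchy, and note that $D_L=\operatorname{dist}$. The next lemma reduces robustness to a property of the endpoint laws.

**Lemma 4.** *Consider priors of the form (2) with common routes $Q_{xy}$, where $H\ge2\sigma\sum_{i=1}^LR_i$. Draw a prior uniformly from the list, and then draw $(x,y)$ from its $\pi^*$. Suppose that, using further randomness and after discarding an event of probability at most $\varepsilon$, one can choose a level $\lambda\in\{0,\dots,L\}$ and nodes $a_i,b_i$ for $1\le i\le\lambda$, such that:*

1. *if $\lambda=0$ then $x=y$, and otherwise $a_1=x$, $b_1=y$ and $D_\lambda(x,y)\le R_\lambda/3$;*
2. *$D_i(x,a_{i+1})\le R_i/3$ and $D_i(y,b_{i+1})\le R_i/3$ for $1\le i<\lambda$;*
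3. *for all $i$ and $v$, the probability that the pair is retained with $\lambda\ge i$ and $a_i=v$ is at most $A\kappa_hw_i(v)$, and likewise for $b_i$.*

*Then (1) holds with $\rho=O(AL\alpha\log^4n)$.*

*Proof.* Send each retained pair through $a_1,\dots,a_\lambda,b_\lambda,\dots,b_1$. Assign the legs $(a_i,a_{i+1})$ and $(b_{i+1},b_i)$ to level $i$, and the leg $(a_\lambda,b_\lambda)$ to level $\lambda$.

By the triangle inequality and the monotonicity of $D_i$ and $R_i$, each leg of level $i$ has $D_i\le R_i$. These legs form a demand with marginals at most $A\kappa_h(w_i+w_{i+1})\le2A\kappa_hw_i$. Route them by Lemma 3 and concatenate. This routes the retained demand on paths of at most $H$ links with congestion at most $2AL\alpha\kappa_h$.

By Theorem A, the corresponding part of $\bar P$ has congestion $O(AL\alpha\kappa_h\log^4n)$. The rest of $\bar P$ has mass at most $\varepsilon$. ∎

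We call the nodes $a_i,b_i$ *anchors*. To *sample from the first $r$ units* of a sequence of links, lay the links end to end with lengths $\ell_i$. Choose a uniform point in $[0,r]$, and return the initial node of the link containing it. The $\ell_i$-length before this node is at most $r$. Each occurrence of a link $e$ is chosen with probability at most $\ell_i(e)/r$.

## VI. Construction of the priors

In both proofs, $P^\circ$ is an $h$-step plan from $\nu_0$ to $\nu_N$ with congestion $\kappa_h$. It is used only in the analysis.

### A. Proof of Theorem 1

Take $\Theta=1$ and $L=\lceil\log_2V\rceil$, so that $\alpha=O(\log^3n)$. Let $\zeta\ge4$ be a sufficiently large constant multiple of $L\log n$, and put
$$R=60\zeta(L+1)h/\varepsilon,\qquad m=\lceil R/h\rceil,\qquad\delta_0=3\zeta h/R.$$

*The priors.* For each $j$, draw a partition of $D_j$-diameter at most $R/6$ by Theorem B. Let $\mathcal P_i$ be the common refinement of the partitions with $j\ge i$, and let $\mathcal P_0$ consist of singletons. For $i\ge1$, the partition $\mathcal P_i$ separates $u,v$ with probability at most $\zeta D_i(u,v)/(6R)$.

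Draw $m$ independent copies of this nested family. A sum of independent Bernoulli variables with mean at most $t/6$ exceeds $t$ with probability at most $2^{-t}$. Since $2^\zeta>Ln^2$, we can fix the copies so that, for all $u,v$ and $i\ge1$,
$$\text{the fraction of copies in which }\mathcal P_i\text{ separates }u,v\text{ is at most }\zeta\,\frac{h+D_i(u,v)}R.\tag{3}$$

Each copy defines a prior (2), with $H=\lceil2\sigma LR\rceil$, $\mathcal A=\{\operatorname{dist}\le R/6\}$ and $\beta=16\varepsilon^{-1}\ln n$. Its cost $\lambda(x,y)$ is the number of partitions $\mathcal P_0,\dots,\mathcal P_L$ that separate $x$ and $y$. By Lemma 1, some $\eta_0=O(\varepsilon^{-3}\log^4n)$ ensures $(L+1)\tau\le\varepsilon/8$.

*Little excess mass leaves the clusters.* Fix one copy. Sums over $U$ run over the clusters of all $L+1$ partitions. Put
$$s(U)=(\nu_0(U)-\nu_N(U))_+.$$
Let $o^*(U)$ and $o^\circ(U)$ be the masses that start in $U$ and end outside it, under $\pi^*$ and $P^\circ$ respectively. Then $o^\circ(U)\ge s(U)$ and $\langle\lambda,\pi^*\rangle=\sum_Uo^*(U)$.

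Let $\delta$ be the $P^\circ$-mass whose endpoints are separated by $\mathcal P_L$. Keep these pairs. The remaining marginals are balanced on each cluster of $\mathcal P_L$. Match them from the bottom up, matching as much as possible inside each cluster, so that only its surplus leaves it. The result is an allowed coupling of cost at most $\sum_Us(U)+2(L+1)\delta$.

We also have $o^*(U)\ge s(U)-|p_N(U)-\nu_N(U)|$. Together with Lemma 1, this gives
$$\sum_U\big(o^*(U)-o^\circ(U)\big)_+\le2(L+1)\delta+\frac{2\ln n}\beta+(L+1)\tau.\tag{4}$$
The same bound holds for mass entering the clusters. By (3), the average of $\delta$ over the copies is at most $\delta_0$.

*The anchors.* Consider a pair $(x,y)$ and each level $i$ at which it leaves a cluster $U\in\mathcal P_i$. Discard the pair with probability $(1-o^\circ(U)/o^*(U))_+$. Otherwise, assign to it a path $\gamma$ drawn from $P^\circ$, conditioned to start in $U$ and end outside it. At each level, a path $\gamma$ is assigned with total probability at most $P^\circ(\gamma)$, and only if its endpoints are separated.

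For $i=0$, the assigned path crosses a link at $x$. This gives condition 3 of Lemma 4 for $a_1=x$.

For $i\ge1$, discard the pair if $\ell_i(\gamma)\le h$. By (3), this costs at most $\delta_0$ per level on average. Since $\ell_L=0$, it removes all remaining pairs with $\lambda=L+1$.

If instead $\ell_i(\gamma)>h$, sample $a_{i+1}$ from the first $\min\{\ell_i(\gamma),R/12\}$ units of $\gamma$. Then
$$D_i(x,a_{i+1})\le R/6+h+R/12\le R/3.$$
By (3), the endpoints of such a path are separated in at most a fraction $\min\{1,3\zeta\ell_i(\gamma)/R\}$ of the copies. The probability that $a_{i+1}=v$ is therefore at most
$$\frac{3\zeta}R\sum_{e\ni v}\kappa_hc_e\,\ell_i(e)=3\zeta\kappa_hw_{i+1}(v).$$

Choose the $b_i$ in the same way, using entering paths read backwards. Condition 1 holds because $x$ and $y$ share a cluster of $\mathcal P_\lambda$. The total discarded probability is at most
$$2\big[(3L+2)\delta_0+\varepsilon/8+\varepsilon/8\big]\le\varepsilon.$$
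Lemma 4 applies with $A=3\zeta$ and gives the stated bounds. ∎

### B. Proof of Theorem 2

Put
$$\Theta=30/\varepsilon,\qquad R=3h\Theta,\qquad\omega=\Theta^{-L-2},\qquad t_0=\lceil1/\omega\rceil.$$
Let $r_0=0$ and $r_i=h\Theta^i$ for $i\ge1$, so that $R_i=3r_{i+1}$.

*The prior.* The *level* $\lambda(x,y)$ is $0$ if $x=y$. Otherwise it is the least $i\in\{1,\dots,L\}$ with $D_i(x,y)\le r_i$, or $L+1$ if there is none. Use (2) with
$$\mathcal A=\{\operatorname{dist}\le2t_0r_L\},\qquad\mathcal C=\sum_{i=0}^L\Theta^{-i}\mathbf 1_{\{\lambda>i\}},\qquad\beta=\frac{2\ln n}\omega,$$
and $H=\lceil\max\{2t_0r_L,\,2\sigma\sum_iR_i\}\rceil$. By Lemma 1, $\eta_0=12\omega^{-3}\ln n$ ensures $\tau\le\omega$.

*Cycles and segments.* Form a circulation on three copies of the node set. It goes from sinks to sources along $\pi^*$ reversed, then along the paths of $P^\circ$, and then from $\nu_N$ to $p_N$ along a maximal coupling. Decompose it into finitely many weighted cycles, each of the form
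$$\dots,\ y_k,\ x_k,\ \gamma_k,\ y^\circ_{k+1},\ y_{k+1},\ x_{k+1},\ \dots$$
Give each index $k$ the weight of its cycle. The pairs $(x_k,y_k)$ then have law $\pi^*$. The paths $\gamma_k$, from $x_k$ to $y^\circ_{k+1}$, have law $P^\circ$. Write $\lambda_k=\lambda(x_k,y_k)$. Call $k$ *defective* if $y_k\ne y_k^\circ$. Defective indices have total weight $\tau/2\le\omega$.

For $-1\le i\le L$, an *$i$-segment* runs from an index $k$ with $\lambda_k>i$ to the next such index $k'$, possibly after a full turn of the cycle. It contains the paths $\gamma_k,\dots,\gamma_{k'-1}$, and its *ends* are $(x_k,y^\circ_{k'})$. It *has a defect* if one of $k+1,\dots,k'$ is defective. Its *size* is
$$T=h(k'-k)+\sum_{k<j<k'}r_{\lambda_j}.$$
For $i\ge0$, an $i$-segment is a concatenation of $(i-1)$-segments. We call it:

- *long* if $T>r_{i+1}/2$;
- *clean* if it has no defect and each of its $(i-1)$-segments has ends of level at most $i$;
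- *good* if it has no defect, is neither clean nor long, and, when $i\ge1$, contains no long $(i-1)$-segment.

Distinct $i$-segments are disjoint. Markov's inequality therefore bounds the total weight of long segments, over all $i\ge0$, by
$$\sum_{i=0}^L\frac2{r_{i+1}}\Big(h+\sum_{j=1}^ir_j\,\pi^*(\lambda=j)\Big)\le\frac4{\Theta-1}\le\frac5\Theta.\tag{5}$$

*Clean segments are rare.* Fix $i\in\{0,\dots,L\}$. Let $\chi_i$ be the weight of the clean $i$-segments, and put $u_j=\pi^*(\lambda>j)$. We build a competing coupling.

First declare *free* all indices of level greater than $i$, and all indices of level $i$ inside clean $i$-segments. Next, free all defective indices. Finally, on each cycle that has a free index, free every $t_0$-th index in each run of indices that are not free. The last two operations affect a weight of at most $2\omega$.

An index that is not free keeps its pair $(x_k,y_k)=(x_k,y_k^\circ)$. A free index $k$ is matched as $(x_k,y^\circ_{k'})$, where $k'$ is the next free index on its cycle. This defines a coupling $\tilde\pi$ of $\nu_0$ and $\nu_N$. Its pairs are at distance at most $t_0(h+r_L)\le2t_0r_L$, so they are allowed.

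Consider a clean $i$-segment with $j$ inner indices of level $i$. Its $j$ old pairs of level $i$ are replaced by $j+1$ pairs of level at most $i$. Each additional freed index spoils at most one retained pair and one of these new pairs. Consequently,
$$\tilde\pi(\lambda>j)\le\begin{cases}u_j+4\omega,&j<i,\\u_i-\chi_i+4\omega,&j=i,\\u_i+4\omega,&j>i.\end{cases}$$
Lemma 1 and $\sum_j\Theta^{-j}\le2$ now give
$$\chi_i\le\sum_{j=i+1}^L\Theta^{i-j}(u_i-u_j)+9\omega\Theta^i.$$
The sequence $u_j$ is nonincreasing and lies in $[0,1]$, so $\sum_i(u_i-u_{i+t})\le t$ for each $t$. Hence
$$\sum_i\chi_i\le\sum_{t\ge1}t\,\Theta^{-t}+18\omega\Theta^L\le\frac3\Theta.\tag{6}$$

Segments with a defect have total weight at most $(L+1)\omega\le1/\Theta$. By (5) and (6), the segments that are not good have total weight at most $14/\Theta$. Discard an index $k$ if, for some $0\le i<\lambda_k$, the $i$-segment starting at $k$ or the one ending at $k$ is not good. The discarded weight is at most $28/\Theta\le\varepsilon$.

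*The anchors.* A good $0$-segment contains a path with distinct endpoints. The first such path starts at $x_k$, and the last ends at $y_{k'}$. This gives condition 3 of Lemma 4 for $a_1$ and $b_1$.

For $i\ge1$, a good $i$-segment contains an $(i-1)$-segment that is not long and whose ends have $D_i>r_i$. By the triangle inequality, this distance is at most the size of that segment plus the $\ell_i$-length of its paths. The latter therefore exceeds $r_i/2$. In particular, there are no good $L$-segments, and every retained index has $\lambda_k\le L$.

For a retained index $k$ and $1\le i<\lambda_k$, sample $a_{i+1}$ from the first $r_i/2$ units of the paths in the $i$-segment starting at $k$. Then
$$D_i(x_k,a_{i+1})\le T+r_i/2\le r_{i+1}=R_i/3.$$
Since the segments are disjoint, the probability that $a_{i+1}=v$ is at most
$$\frac2{r_i}\sum_{e\ni v}\kappa_hc_e\,\ell_i(e)=6\Theta\kappa_hw_{i+1}(v).$$

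Choose $b_{i+1}$ by reading backwards the $i$-segment ending at $k$. Condition 1 follows from the definition of the level. Lemma 4 applies with $A=6\Theta$ and gives the stated bounds. For the last assertion of the theorem, take $L=\lceil\sqrt{\log V/\log\Theta}\,\rceil$. ∎

## VII. The limits of a single prior

We now prove Theorem 3. One pair of marginals forces the prior to favor relays such as those of Example 1. A second pair forbids these relays. The prior must then favor a direct transfer, and a recursion makes that transfer longer than the horizon.

*The network.* Set
$$g=50\rho^2,\qquad f=8\rho g,\qquad\theta=(f\rho+1)^{-2},\qquad\xi=\theta^2/f^2,$$
$$W=\frac{5g^2}{\xi^2\theta},\qquad\varepsilon=\frac1{12\rho Wg}.$$
All these numbers and their reciprocals are at most $\rho^{O(1)}$.

Each graph $\Gamma_j$ has four terminals $S,T,S',T'$ and two *rungs*, $SS'$ and $T'T$, of capacity $g$.

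- In $\Gamma_0$, add the links $ST$ and $T'S'$, of capacity $f$.
- In $\Gamma_j$ with $j\ge1$, add $f$ chains from $S$ to $T$ and $f$ chains from $T'$ to $S'$.

Each chain consists of $\rho$ copies of $\Gamma_{j-1}$, with capacities multiplied by $W$. We call these copies *stations* and write their terminals in lower case. They are joined in series by *ports* of capacity $1$. On the first side, the ports are
$$St_1,\quad s_1t_2,\quad\dots,\quad s_{\rho-1}t_\rho,\quad s_\rho T,$$
and the second side is joined in the same way.

The network is $\Gamma_L$. Its size and capacities satisfy the stated bounds. A path from $S$ to $T$ must traverse a whole chain, so $\operatorname{dist}(S,T)\ge\rho^L$ by induction.

Suppose that a prior with kernel $K$ is $(1,\rho,\varepsilon)$-robust. Taking point masses as marginals shows that $K$ is positive on the endpoints of every link. We claim that every copy of every $\Gamma_j$ in the network satisfies
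$$K(S,T)\,K(T',S')\ge\xi\,K(S,S')\,K(T',T)>0.\tag{7}$$
For $j=L$, this forces $N\ge\rho^L$ and proves the theorem.

We argue by induction on $j$. Fix a copy of $\Gamma_j$, and rescale so that its own capacities are as defined above. We use unnormalized marginals of total mass at most $1/\varepsilon$ that admit a one-step plan within the capacities. For such marginals, the terminal error is at most $1$, and the failure of $F$ loses at most $\rho\,c(F)+1$. Since the value of Problem 1 is finite, mass ends only in the support of $\nu_N$.

*First pair of marginals.* Put sources of mass $f$ at $S,T'$, and sinks of mass $f$ at $T,S'$. In each station, put a unit source at $s$ and a unit sink at $t$. The ports, or the two direct links when $j=0$, provide a one-step plan within the capacities.

Let $\pi$ be the endpoint law of the bridge. Removing the two rungs cuts off the second side. Hence at most $2\rho g+1$ of the mass changes sides.

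Form a directed graph whose vertices are $S$, $T$ and the stations of the first side. Give the arc from $u$ to $v$ the $\pi$-mass going from the source of $u$ to the sink of $v$. Delete the arcs of weight less than $\theta$. Their total weight is at most $1$.

Consider any set of vertices that contains $S$ but not $T$. Its sources exceed its sinks by $f$, so the remaining arcs leaving it have weight at least
$$f-1-(2\rho g+1)-1\ge f/2.$$
There is thus a flow of value $f/2$ from $S$ to $T$. The total arc weight is at most $f(\rho+1)$, so some simple path from $S$ to $T$ has at most $2(\rho+1)$ arcs. The same argument gives such a path from $T'$ to $S'$.

Let these two paths contain $q\le5\rho$ stations in all. Their $q+2$ arcs form a matching $M$ between sources and sinks. Let $M'$ consist of $(S,S')$, $(T',T)$ and the pairs $(s,t)$ of these $q$ stations. By induction, $K>0$ on $M'$. Lemma 2 gives
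$$X:=\frac{\prod_MK}{\prod_{M'}K}=\frac{\prod_M\pi}{\prod_{M'}\pi}\ge\frac{\theta^{q+2}}{f^2}=\xi\,\theta^q.\tag{8}$$
If $q=0$, this is (7). In particular, the case $j=0$ is proved.

*Second pair of marginals.* Suppose that $q\ge1$ and that (7) fails. Put sources of mass $g$ at $S,T'$, and sinks of mass $g$ at $T,S'$. In each of the $q$ selected stations, put sources of mass $Wg$ at $s,t'$ and sinks of mass $Wg$ at $t,s'$. The rungs provide a one-step plan within the capacities. Let $\pi'$ be the new endpoint law.

The matrix $\pi'$ has a $2\times2$ block for the outer terminals and one for each selected station. Any mass outside these blocks uses one of the $2q$ ports of the selected stations. Its total is therefore at most $2q\rho+1\le g/4-1$.

Consequently, in a block with prescribed masses $\mu\in\{g,Wg\}$, every row sum and column sum is at least $3\mu/4$, and every entry is at most $\mu$. If one entry is less than $\mu/4$, the other entry in its row and the other entry in its column both exceed $\mu/2$.

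In a station, Lemma 2 and the induction hypothesis give
$$\pi'(s,t)\,\pi'(t',s')\ge\xi\,\pi'(s,s')\,\pi'(t',t).$$
The preceding observation then yields $\pi'(s,t)\ge\xi Wg/4$.

In the outer block, Lemma 2 and the failure of (7) give
$$\pi'(S,T)\,\pi'(T',S')\le\xi g^2.$$
Since $\xi<1/4$, the same observation shows that $\pi'(S,S')$ and $\pi'(T',T)$ are both at least $g/4\ge1$.

Finally, each entry of $\pi'$ on $M$ lies in the outer block or outside all blocks, and is therefore at most $g$. A further application of Lemma 2 gives
$$X\le\frac{g^{q+2}}{(\xi Wg/4)^q}=g^2\Big(\frac4{\xi W}\Big)^q.$$
Together with (8), this implies $(\xi\theta W/4)^q\le g^2/\xi$. But $\xi\theta W/4=5g^2/(4\xi)>1$ and $q\ge1$, a contradiction. This proves (7) and Theorem 3. ∎

## VIII. An algorithm

The priors are prepared once for each network, deadline and tolerance. When the marginals become known, proceed as follows for each prior, with $\eta=\eta_0$.

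a. Restrict $K$ to the supports of $\nu_0$ and $\nu_N$, and set $\varphi=\mathbf 1$.

b. Iterate, with componentwise operations,
$$\hat\varphi\leftarrow\frac{\nu_0}{K\varphi},\qquad\varphi\leftarrow\Big(\frac{\nu_N}{K^{\mathsf T}\hat\varphi}\Big)^{\eta/(\eta+1)}.$$

c. Assign destinations according to $\pi^*(x,y)=\hat\varphi(x)K(x,y)\varphi(y)$.

d. Draw each route from $Q_{xy}$.

Step b is the iteration of [1]. If $\kappa_h<\infty$, the restricted kernel has no zero row or column, so both linear maps are nonexpansive in Hilbert's projective metric. The contraction ratio is therefore at most $\eta/(\eta+1)$.

For the priors of Theorem 1, the projective error is thus halved every $O(\varepsilon^{-3}\log^4n)$ iterations. Each iteration involves only pairs of nodes at most $N$ hops apart. The finite penalty of [1] therefore gives a local computation, while Theorems 1 and 2 show that it is compatible with nearly optimal robustness.

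## IX. Final comments

The three requirements in [1] were a deadline, a final distribution close to the desired one, and robustness to link failures. We have shown that priors depending only on the network, the deadline and the tolerance can meet all three, within the factors of Theorems 1 and 2. Theorem 3 shows that some tolerance is necessary for any short list of priors.

Three questions remain open. Our priors let the route depend on the origin and destination, and we do not know whether they can be made Markovian on the nodes alone. Lemma 3 is an existence statement, and we have not given a polynomial-time construction of its metrics. Finally, Theorem 3 requires $\varepsilon$ to be polynomially small in $1/\rho$. It leaves open whether one prior can achieve polylogarithmic factors for a fixed tolerance.
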